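# Optimal Rates for Testing Symmetric Stable Distributions – The Reach of the Empirical Characteristic Function Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best separation rate that a test of fit for symmetric stable distributions can obtain from a weighted $L^2$ distance of the empirical characteristic function, when the weight is chosen freely for each sample size $n$. The exponent $\alpha<2$ is fixed, location and scale are estimated from sample quantiles, and separation is measured in total variation. Against unimodal alternatives the rate is $n^{-2/5}$ for $\alpha>1$, $n^{-2/5}(\log n)^{4/5}$ for $\alpha=1$, and $n^{-(1+\alpha)/(3+2\alpha)}$ for $\alpha<1$. The minimax rate is always $n^{-2/5}$, so the approach is rate optimal exactly when the mean exists. If the alternatives also satisfy relative bounds on two or more derivatives, it is suboptimal for every $\alpha<2$. The lower bound holds for every translation-invariant kernel, without positive definiteness or moment conditions. A split-sample test based on the Mellin transform attains the minimax rate when $\alpha$ is unknown but bounded away from zero, and its null limit is standard normal. We also show that, for a simple null with positive Lipschitz density on $\mathbf R^d$, no test with a nonrandom translation-invariant kernel attains the rate $n^{-2/(4+d)}$ against Lipschitz alternatives.

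## 1. Introduction.

Stable distributions are standard models for heavy-tailed data. Their characteristic functions are much simpler than their densities, so their fit is commonly judged through the empirical characteristic function (ECF). Gürtler and Henze (2000) developed such tests for the Cauchy distribution, and Matsui and Takemura (2008) for the symmetric stable family. In the simulations of the latter paper the power depends strongly on the weight function. We ask how good the best weight is, and whether a test of another kind can do better.

Write $f(x;\theta)$, $\theta=(\mu,\sigma,\alpha)$, for the density with characteristic function $\exp(i\mu t-|\sigma t|^\alpha)$, and $f(x;\alpha)$ when $(\mu,\sigma)=(0,1)$. For an i.i.d. sample $X_1,\dots,X_n$ we consider two null hypotheses.

- $H_1$: the density is $f(\cdot;\theta)$ with $\mu$, $\sigma$ and $\alpha\in[\alpha_*,2]$ unknown, where $\alpha_*\in(0,2)$ is fixed.
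- $H_2$: the density is $f(\cdot;\theta)$ with $\mu,\sigma$ unknown and $\alpha\in(0,2)$ given. In this case $\hat\alpha=\alpha_*=\alpha$.

For a set $I$ of $N$ indices, the ECF statistic is
$$
D_{n,w}=N\int_{-\infty}^\infty\Big|\frac1N\sum_{j\in I}e^{itY_j}-e^{-|t|^{\hat\alpha}}\Big|^2w(t)\,dt,\qquad Y_j=\frac{X_j-\hat\mu}{\hat\sigma}.\tag{1.1}
$$
Matsui and Takemura take $N=n$ and $w(t)=e^{-\kappa|t|}$. Here $w$ is arbitrary and may depend on $n$.

Uniform power in total variation requires a restriction on the alternatives. Our main class $\mathcal U_1$ consists of all unimodal densities. They need not be symmetric, bounded or continuous. For an integer $s\ge2$, let $\mathcal U_s$ consist of the unimodal $C^s$ densities which, after standardization to median $0$ and interquartile range $1$, satisfy
$$
|g^{(r)}(x)|\le L(1+|x|)^{-r}\{g(x)+(1+|x|)^{-3}\},\qquad 1\le r\le s.\tag{1.2}
$$
Any given normal, Student or symmetric stable density belongs to $\mathcal U_s$ when $L$ is large. In all lower bounds the fixed constant $L$ is assumed large enough, depending on $\alpha$ and $s$.

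Let $\mathcal A(\varepsilon)$ be the set of $g\in\mathcal U_s$ at $L^1$ distance at least $\varepsilon$ from the null family. A sequence of tests has *level* $\xi$ if the upper limit of its rejection probability is at most $\xi$ at every null distribution. Its *minimal power* at distance $\varepsilon$ is the infimum of its power over $\mathcal A(\varepsilon)$. It *attains the rate* $r_n$ if its minimal power at distance $\varepsilon_n$ tends to one whenever $\varepsilon_n/r_n\to\infty$.

The rate $n^{-2s/(4s+1)}$ for smoothness $s$ on a bounded interval is due to Ingster, as is the use of bumps with random signs in lower bounds (see Ingster and Suslina (2003)). The exponent $2/5$ for unimodal laws on a finite set appears in Diakonikolas, Kane and Nikishkin (2015). Balakrishnan and Wasserman (2019) found total variation rates for Lipschitz densities with unbounded support, and pointed out that bins of fixed width can be suboptimal.

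Statistic (1.1) is a maximum mean discrepancy in the sense of Gretton et al. (2012). With a fixed kernel such tests are suboptimal in $\chi^2$ distance (Balasubramanian, Li and Yuan (2021), Hagrass, Sriperumbudur and Li (2024)). With a shrinking bandwidth they are optimal in $L^2$ (Li and Yuan (2019), Schrab et al. (2023)). We know of no earlier lower bound that exceeds the minimax rate and holds for all translation-invariant kernels and all critical values.

Section 2 states the results. Section 3 presents the coupling behind the lower bounds, and Section 4 applies it. The upper bounds are proved in Appendix A and the coupling is constructed in Appendix B. Constants $c,C>0$ may change from line to line. They never depend on $n$ or on the alternative.

## 2. Main results

### 2.1 The separation rate of the ECF approach

Fix $\eta_0\in(0,1/4)$. The *central order statistics* are the order statistics, of the whole sample and of its first half, with relative ranks in $[\eta_0,1-\eta_0]$. We call a statistic *stationary* if it has the form
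$$
T=c+\sum_{i\in I}\ell(X_i)+\sum_{i<j,\ i,j\in I}k(X_i-X_j).\tag{2.1}
$$
Here $I$ is nonrandom. The number $c$ and the real measurable functions $\ell,k$ are arbitrary, and they may depend on $n$ and, measurably, on the central order statistics. A *stationary test* rejects when $T>0$.

Expanding the square shows that $D_{n,w}$ minus a critical value is stationary whenever $\int\min(1,|t|^{\hat\alpha})w(t)dt<\infty$ and the parameters are known or estimated from quantiles, as in McCulloch (1986). The critical value may be any function of these estimates, for example an exact parametric bootstrap quantile.

Put $\rho_n^*=n^{-2s/(4s+1)}$ and
$$
\rho_n=\begin{cases}n^{-2/5},& \alpha>s=1,\\ n^{-2/5}(\log n)^{4/5},&\alpha=s=1,\\ n^{-(s+\alpha)/(2s+2\alpha+1)},&\alpha<s.\end{cases}
$$
Define the weight
$$
w(t)=\frac{|t|^{-\beta}+|t|^{-\gamma}}{1+\kappa^2t^2},\qquad \beta=\frac{2s}{2s+\alpha},\quad\gamma=\frac{2s}{3s+\alpha},\tag{2.2}
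$$
with $\kappa=n^{-2/5}$ if $\alpha>s$ and $\kappa=1/n$ otherwise. Let $v_n^2=1+\int_{|t|>1}w^2$.

**Theorem 2.1** *Consider $H_2$ with $0<\alpha<2$, and let $s\ge1$ and $0<\xi<1$.*

*(i) Estimate $\mu$ and $\sigma$ by the median and the rescaled interquartile range of the first half of the sample. Compute (1.1) from the second half with the weight (2.2). For a suitable constant $C_\xi$, the test which rejects when $D_{n,w}>\|w\|_1+C_\xi v_n$ has level $\xi$ and attains the rate $\rho_n$.*

*(ii) Let $\varepsilon_n=o(\rho_n)$. For every sequence of stationary tests of level $\xi$, the minimal power at distance $\varepsilon_n$ is at most $1-0.03(1-\xi)+o(1)$. This also holds for $H_1$, with $\rho_n$ computed at any $\alpha\in[\alpha_*,2)$.*

Thus $\rho_n$ is the exact rate under $H_2$, both for ECF tests with quantile estimators and for the larger class of stationary tests. The next theorem shows that the loss persists when several weights are combined.

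**Theorem 2.2** *Consider $H_2$, or $H_1$ with $\alpha\in[\alpha_*,2)$. Let a sequence of tests of level $\xi$ be a function of the central order statistics and of the signs of $m_n$ stationary statistics. Its minimal power at distance $\varepsilon_n$ is at most $\xi+o(1)$ in each of the following cases.*

*(i) $\alpha=s=1$, $\varepsilon_n=o(\rho_n)$, and $m_n$ is bounded.*

*(ii) $\alpha<s$, $\varepsilon_n=n^{-\nu}$ with*
$$
\nu>\nu_1:=\frac{2s\alpha+s+\alpha}{4s\alpha+2s+3\alpha+1},
$$
*and $m_n\le n^\eta$, where $\eta>0$ depends only on $\alpha,s,\nu$.*

For $\alpha<s$ we have $\nu_1<2s/(4s+1)$. So in (ii) all power is lost at distances which exceed $\rho_n^*$ by a power of $n$.

**Remark 2.1** Differences of stationary statistics with the same $I$ are stationary. Hence (ii) covers maxima over polylogarithmically many weights, and the selection of one of them by its standardized statistic. It also covers the one-step likelihood correction of a quantile estimator, if the correction is truncated at $n^{-1/2}\log n$ and rounded to multiples of $n^{-1/2}/\log n$. That estimator has $O(\log^6n)$ possible values, and its value is determined by the signs of $O(\log^2 n)$ statistics with $k=0$.

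### 2.2 An optimal test based on the Mellin transform

The Mellin transform of $f(x;\alpha)$ is also explicit (Zolotarev (1986)):
$$
\Psi(t;\alpha)=\mathrm E|X|^{it}=\frac{2^{it}\,\Gamma\big(\frac{1+it}2\big)\Gamma\big(1-\frac{it}\alpha\big)}{\sqrt\pi\,\Gamma\big(1-\frac{it}2\big)}.
$$
Mellin transforms have been used in other testing problems by Meintanis (2009) and Johannes and Neubert (2025).

From the first half of the sample compute any estimator with $\hat\sigma>0$ and $\hat\alpha\in[\alpha_*,2]$ which is $\sqrt n$-consistent under the null hypothesis. The median together with the truncated estimators of Press (1972) is an example. Let $I$ be the second half, and put
$$
M_n=N\int_{-\infty}^\infty\bigg\{\Big|\frac1N\sum_{j\in I}|Y_j|^{it}-\Psi(t;\hat\alpha)\Big|^2+\Big|\frac1N\sum_{j\in I}\operatorname{sgn}(Y_j)|Y_j|^{it}\Big|^2\bigg\}w(t)\,dt,
$$
$$
w(t)=\frac{|t|^{-1/4}}{1+\kappa^2t^2},\qquad\kappa=n^{-2/(4s+1)}.\tag{2.3}
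$$

**Theorem 2.3** *Consider $H_1$ or $H_2$, and let $s\ge1$ and $0<\xi<1$.*

*(i) Under every null distribution,*
$$
\frac{M_n-2\|w\|_1}{2\|w\|_2\,\|\Psi(\cdot;\hat\alpha)\|_2}\stackrel{D}{\longrightarrow}N(0,1).
$$

*(ii) The resulting one-sided test of level $\xi$ attains the rate $\rho_n^*$.*

*(iii) If $\varepsilon_n=o(\rho_n^*)$, every sequence of tests of level $\xi$ has minimal power at most $\xi+o(1)$ at distance $\varepsilon_n$.*

The limit in (i) does not depend on $\alpha$, and no eigenvalues have to be computed. Theorems 2.1 and 2.3 together give the following.

**Corollary 2.1** *Under $H_2$, ECF tests with quantile estimators can attain the minimax rate against unimodal alternatives if and only if $\alpha>1$. Against $\mathcal U_s$, $s\ge2$, they cannot attain it for any $\alpha<2$.*

### 2.3 General null distributions

**Theorem 2.4** *Test the simple hypothesis that the density is $f$, a positive density on $\mathbf R^d$ with Lipschitz constant less than $L$. Take as alternatives the $L$-Lipschitz densities at $L^1$ distance at least $\varepsilon_n$ from $f$. Consider statistics (2.1) with nonrandom $c,\ell,k$.*

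*(i) There is a sequence with $\varepsilon_nn^{2/(4+d)}\to\infty$ for which every sequence of tests of level $\xi$, based on the signs of a bounded number of such statistics, has minimal power at most $\xi+o(1)$.*

*(ii) If $f=f(\cdot;\alpha)$, $\alpha<2$, and $\varepsilon_n=o(n^{-2\alpha/(5\alpha+3)})$, every sequence of tests $\{T>0\}$ of level $\xi$ has minimal power at most $1-0.03(1-\xi)+o(1)$.*

Balakrishnan and Wasserman (2019) proved that the minimax radius in this problem is of order $n^{-2/(4+d)}$ when $\int f^{2/(3+d)}<\infty$. So these kernel tests are suboptimal even for the normal distribution. For $\alpha=3/2$ they cannot improve on $n^{-2/7}$, while the optimum is $n^{-2/5}$.

## 3. A coupling for stationary statistics

Other tests can detect the alternatives that we need, so a bound on the likelihood ratio is of no use. Instead we couple a null sample with an alternative sample.

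Let $f$ be a density on $\mathbf R^d$. Take a finite set $\mathcal Z\subset\mathbf Z^d$ and a reference point $z_0\in\mathbf Z^d\setminus\mathcal Z$. For $z\in\mathcal Z\cup\{z_0\}$ suppose that $f\ge q_z>0$ on the cube $Q_z=z+[0,1)^d$. For $z\in\mathcal Z$ divide $Q_z$ into cells of side $h_z$, where $1/h_z$ is an integer.

Fix a nonzero $b\in C_c^\infty((0,1)^d)$ with $|b|\le1$ and $\int b=0$. Let $b_\Gamma$ be its copy, of the same height, on the cell $\Gamma$. For signs $\omega=(\omega_\Gamma)$ and amplitudes $p_z>0$ put
$$
g_\omega=f+\frac12\sum_{z\in\mathcal Z}p_z\sum_{\Gamma\subset Q_z}\omega_\Gamma b_\Gamma.\tag{3.1}
$$
Then $\|g_\omega-f\|_1=\frac12\|b\|_1\sum p_z$. Define
$$
\Lambda=\frac1{q_{z_0}}\bigg[\sum_zp_z+n\Big\{\sum_{z,z'}p_z^2p_{z'}^2\min(h_z,h_{z'})^d\Big\}^{1/2}\bigg],\qquad
\Lambda'=\max_z\frac{p_z}{q_z}\big(\log n+np_zh_z^d\big).
$$

**Proposition 3.1** *Let $n\ge3$, let $\vartheta=2/m$ for an integer $m\ge2$, and suppose $p_z\le\vartheta q_z$ for $z\in\mathcal Z$. One can construct uniformly distributed signs $\omega$ and samples $X,X'$ of size $n$ such that $X$ is i.i.d. $f$, $X'$ is i.i.d. $g_\omega$ given $\omega$, and $X_i=X_i'$ whenever either lies outside the cubes.*

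*Let $T$ have the form (2.1), where $c,\ell,k$ may depend on the observations outside the cubes and on their indices. Then*
$$
P\{T(X')\le0\}\ge0.03\,P\{T(X)\le0\}-C(\vartheta^{1/21}+\Lambda/\vartheta).\tag{3.2}
$$
*If there are at most $n^2$ cells, then also*
$$
P\{\operatorname{sgn}T(X')\ne\operatorname{sgn}T(X)\}\le C\{\vartheta^{1/14}+(\Lambda+\Lambda')/\vartheta+1/n\}.\tag{3.3}
$$
*The constant $C$ is absolute, and the coupling does not depend on $T$.*

The proof writes $T$ as a quadratic polynomial in random signs, which is why no moments are needed. It uses the following anticoncentration bound.

**Lemma 3.1** *Let $p$ be a polynomial of degree at most two in independent uniform signs $\tau_1,\dots,\tau_n$. Let $F$, independent of $\tau$, contain each index independently with probability $\vartheta=2/m$. Let $V^2$ be the conditional variance of $p(\tau)$ given $F$ and $(\tau_i)_{i\notin F}$. Then for $K\ge1$,*
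$$
P\{|p(\tau)|<KV\}\le CK\vartheta^{1/14}.
$$

This is a variant of the noise stability of polynomial threshold functions (Diakonikolas, Raghavendra, Servedio and Tan (2014), Kane (2014)). The random blocks in its proof are an idea of Peres (2004). Lower bounds against polynomial threshold tests have been obtained for a different, high-dimensional problem by Diakonikolas, Kane, Liu and Pittas (2025).

## 4. Analysis of power

### 4.1 The alternatives

Let $f=f(\cdot;\alpha)$, $\alpha<2$. By (A.2) below we can fix an integer $z_0$ such that $\int_{z_0}^\infty f<\eta_0/2$, and such that $f(x)\ge cx^{-1-\alpha}$ and $-f'(x)\ge cx^{-2-\alpha}$ for $x\ge z_0$. We take $\mathcal Z\subset(z_0,\infty)$ and
$$
q_z=c_1z^{-1-\alpha},\qquad p_z=c_0h_z^sz^{-1-\alpha-s},
$$
with small constants $c_0,c_1$. Then $|(g_\omega-f)^{(r)}(x)|\le Cc_0(1+|x|)^{-1-\alpha-r}$ for $0\le r\le s$. Hence $g_\omega\ge f/2$, and $g_\omega$ is unimodal. It has the same quartiles as $f$, so (A.1) shows that $g_\omega\in\mathcal U_s$.

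Suppose that $e_n=\|g_\omega-f\|_1\to0$. We claim that, uniformly in $\omega$ and for large $n$,
$$
\inf_\theta\|g_\omega-f(\cdot;\theta)\|_1\ge ce_n.\tag{4.1}
$$
Otherwise, along a subsequence, there are $\theta_n$ for which $f(\cdot;\theta_n)-f$ has $L^1$ norm $(1+o(1))e_n$ on $\mathbf R$ and $o(e_n)$ on $(-\infty,z_0)$. Convergence of the characteristic functions gives $\theta_n\to\theta_0=(0,1,\alpha)$.

By (A.1), the map $\theta\mapsto f(\cdot;\theta)$ is differentiable in $L^1$ at $\theta_0$. Its three partial derivatives are linearly independent on $(-\infty,z_0)$. Indeed, taking the odd part of a linear relation on $(-z_0,z_0)$ removes the derivative in $\mu$. The remaining relation is even, so it holds on $\mathbf R$, and $|t|^\alpha$ and $|t|^\alpha\log|t|$ are linearly independent. Both norms are therefore of exact order $|\theta_n-\theta_0|$, a contradiction.

Thus all $g_\omega$ belong to $\mathcal A(\varepsilon_n)$, for either hypothesis, when $\sum p_z$ is a sufficiently large constant multiple of $\varepsilon_n$. The constants below are chosen accordingly.

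With probability $1-O(e^{-cn})$ all central order statistics are below $z_0$. This event is determined by the observations outside the cubes, and on it so are the central order statistics. Hence Proposition 3.1 applies to stationary statistics with an additional error $O(e^{-cn})$. Minimal power is bounded by the power averaged over $\omega$.

### 4.2 The lower bounds

*Proof of Theorem 2.3 (iii).* Take $\mathcal Z=\{z_0+1\}$ and $h\asymp\varepsilon_n^{1/s}$. Each of the $1/h$ cells has $x_\Gamma=\int_\Gamma(g_\omega-f)^2/f\le Ch^{2s+1}$. The likelihood ratio of the mixture has second moment
$$
\mathrm E_{\omega,\omega'}\Big(1+\sum\omega_\Gamma\omega'_\Gamma x_\Gamma\Big)^n\le\prod\cosh(nx_\Gamma)\le\exp(Cn^2h^{4s+1})\to1 .
$$
So the mixture approaches the null law in total variation. This also proves Theorem 2.1 (ii) for $\alpha>s$. $\Box$

For $\alpha\le s$ we may replace $\varepsilon_n$ by $\max(\varepsilon_n,\rho_n^*)$, since this only shrinks the set of alternatives. The next three constructions then have fewer than $n$ cells for large $n$.

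*Proof of Theorem 2.1 (ii) for $\alpha<s$.* Take $\mathcal Z=\{R,\dots,2R-1\}$, $h_z=1$ and $R\asymp\varepsilon_n^{-1/(s+\alpha)}$. Then $\sum p_z\asymp\varepsilon_n$, $\max p_z/q_z\to0$, and
$$
\Lambda\le C(\varepsilon_n+n\varepsilon_n^2/R)\le C\{\varepsilon_n+(\varepsilon_n/\rho_n)^{2+1/(s+\alpha)}\}\to0 .
$$
Apply (3.2) with $\vartheta\to0$ sufficiently slowly. $\Box$

*Proof of Theorem 2.2 (i).* Take $2^J\asymp n^{1/40}$ and $\mathcal Z=\{2^J,\dots,4^J-1\}$. Let $h\asymp\varepsilon_n/J$ be a power of $1/2$, so that $h=o(n^{-2/5})$. For $2^j\le z<2^{j+1}$ put $h_z=4^jh$, which is less than one. Then $p_z\asymp2^{-j}h$ and $\sum p_z\asymp Jh\asymp\varepsilon_n$. Moreover
$$
n^2\sum_{z,z'}p_z^2p_{z'}^2\min(h_z,h_{z'})\le Cn^2h^5\sum_{J\le j\le j'<2J}2^{j-j'}\le Cn^2Jh^5\le C(\varepsilon_n/\rho_n)^5 .
$$
So $\Lambda\to0$. Also $\Lambda'\le C(4^Jh\log n+16^Jnh^3)\to0$. Apply (3.3) to each statistic, with $\vartheta\to0$ slowly. The decisions on $X$ and $X'$ then agree with probability tending to one. This also completes Theorem 2.1 (ii). $\Box$

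*Proof of Theorem 2.2 (ii).* Take $\mathcal Z=\{R,\dots,2R-1\}$ with $R\asymp n^{\nu/(2s\alpha+s+\alpha)}$, and $h_z=h\asymp R^{-2\alpha}$. Then $\sum p_z\asymp\varepsilon_n$ and
$$
\Lambda+\Lambda'\le C\big(\varepsilon_n+R^{-s}\log n+n\varepsilon_n^2h^{1/2}R^{-1}+n\varepsilon_n^2hR^{\alpha-1}\big).
$$
The last two terms are both of order $n^{1-\nu/\nu_1}$. Hence $\Lambda+\Lambda'=O(n^{-2a})$ for some $a\in(0,1)$. With $\vartheta\asymp n^{-a}$, the right side of (3.3) is $O(n^{-a/14})$. A union bound proves the claim with $\eta=a/15$. $\Box$

*Proof of Theorem 2.4.* Here we take $q_z=\inf_{Q_z}f$, $h_z=h$ and $p_z=c_0h$, with $c_0$ so small that $g_\omega$ is $L$-Lipschitz. The point $z_0$ is fixed.

For (i) take $J$ cubes and $h\asymp(J^2n)^{-2/(4+d)}$. Then $\sum p_z\asymp J^{d/(4+d)}n^{-2/(4+d)}$. For fixed $J$, as $n\to\infty$, we have $\limsup\Lambda\le C/J$ with $C$ independent of $J$. Also $\Lambda'\to0$, and the number of cells is $o(n^2)$. Let $J\to\infty$ slowly and use (3.3) with $\vartheta\asymp J^{-1/2}$.

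For (ii) take $\mathcal Z=\{R,\dots,2R-1\}$ and $h\asymp\vartheta R^{-1-\alpha}$, so that $p_z\le\vartheta q_z$. Take $R\asymp(\vartheta/\varepsilon_n)^{1/\alpha}$, so that $\sum p_z\asymp\varepsilon_n$. Then
$$
\Lambda\le C\big(\varepsilon_n+n\varepsilon_n^{(5\alpha+3)/(2\alpha)}\vartheta^{-3/(2\alpha)}\big).
$$
Use (3.2) with $\vartheta\to0$ slowly. $\Box$

**Remark 4.1** The results have three limitations.

1. The lower bounds do not cover the exact maximum likelihood and integrated squared error estimators used by Matsui and Takemura. Likelihood estimation is covered only in the rounded one-step form of Remark 2.1.
2. For $\alpha<s$, at distances $o(\rho_n)$ we prove that the minimal power stays away from one. That it falls to the level is proved only at the smaller distances of Theorem 2.2 (ii).
3. The results concern rates. They do not say which test is better at a given sample size.

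## A. Proofs of the upper bounds

### A.1 Preliminaries

For $x>0$, rotating the inversion integral gives
$$
f(x;\alpha)=\frac1\pi\operatorname{Re}\int_{\arg t=\pi/8}e^{itx}(e^{-t^\alpha}-1)\,dt,
$$
and $|e^{-t^\alpha}-1|\le|t|^\alpha$ on this ray. Differentiate this formula for $x\ge1$, and the ordinary inversion integral for $|x|\le1$. Uniformly for $\alpha$ in compact subsets of $(0,2]$, this gives
$$
|f^{(r)}(x;\alpha)|\le C_r(1+|x|)^{-1-\alpha-r},\qquad|\partial_\alpha f(x;\alpha)|\le C(1+|x|)^{-1-\alpha}\log(2+|x|).\tag{A.1}
$$
Dominated convergence gives the familiar limits
$$
(-1)^rx^{1+\alpha+r}f^{(r)}(x;\alpha)\to\pi^{-1}\Gamma(1+\alpha+r)\sin(\pi\alpha/2),\qquad x\to\infty.\tag{A.2}
$$
By Stirling's formula, $|\Psi(t;\alpha)|\le Ce^{-\pi|t|/4}$ for $\alpha\in[\alpha_*,2]$.

We condition on the first half of the sample. The $Y_j$ are then i.i.d. with a density $g$. Put $f=f(\cdot;\hat\alpha)$ and $\delta=g-f$. If the data come from $\mathcal A(\varepsilon)$, then $g\in\mathcal U_s$ and $\|\delta\|_1\ge\varepsilon$, whatever the estimates are.

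We treat the two statistics together and write $D$ for either.

- In the *additive case* $D=D_{n,w}$, the weight is (2.2), and $\chi_t(y)=e^{ity}$.
- In the *multiplicative case* $D=M_n$, the weight is (2.3), and $\chi_{t,\iota}(y)=(\operatorname{sgn}y)^\iota|y|^{it}$. Integrals over $t$ include a sum over $\iota\in\mathbf Z/2\mathbf Z$, so that $\int w=2\|w\|_1$.

Let $\varphi$ and $\varphi_0$ be the means of $\chi$ under $g$ and $f$. Put
$$
\langle u,u'\rangle=\operatorname{Re}\int u\,\overline{u'}\,w,\qquad S=\int|\varphi-\varphi_0|^2w,\qquad v_n^2=1+\int_{|t|>1}w^2,
$$
$$
k(y,y')=\langle\chi(y),\chi(y')\rangle,\qquad H(y,y')=\langle\chi(y)-\varphi,\chi(y')-\varphi\rangle .
$$
Let $Q=\mathrm Ek(Y,Y')^2$ for independent $Y,Y'$ with density $g$. In both cases $\int w=o(n)$ and $v_n=o(n)$.

**Lemma A.1** *We have $D=\int w+r+(N-1)S+Z_1+Z_2$, where $|r|\le C$, $Z_2=N^{-1}\sum_{i\ne j}H(Y_i,Y_j)$, and*
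$$
\mathrm EZ_1^2\le4NSQ^{1/2},\qquad\mathrm EZ_2^2\le2Q,\qquad Q\le C\Big(v_n^2+S\int w\Big).
$$
*In particular, $(D-\int w)/v_n\to\infty$ in probability along any sequence with $NS/v_n\to\infty$.*

*Proof.* Expand $D=N^{-1}\|\sum_j(\chi(Y_j)-\varphi_0)\|^2$. The diagonal terms give $\int w+r$ with $|r|\le3\int|\varphi_0|w$. The other terms give the rest of the decomposition, with
$$
Z_1=2(1-1/N)\sum_j\langle\chi(Y_j)-\varphi,\varphi-\varphi_0\rangle .
$$
The kernel $H$ is an orthogonal projection of $k$, so $\mathrm EH^2\le Q$. The covariance operator of $\chi(Y)$ has squared Hilbert–Schmidt norm $\mathrm EH^2$. These facts give the bounds on $Z_1$ and $Z_2$.

Since the $\chi$ are characters, $Q=\int|\varphi|^2\,(w*w)$. The weight decreases in $|t|$ and satisfies $w(t/2)\le8w(t)$. Hence $w*w\le16(\int w)\,w$, and
$$
Q\le2\iint|\varphi_0(t-u)|^2w(t)w(u)\,dt\,du+32S\int w .
$$
Split $w$ at $|t|=1$. The inner part has bounded integral, the outer part is bounded by $2$, and $\int|\varphi_0|^2\le C$. Young's inequality then bounds the double integral by $Cv_n^2$. The last assertion follows from Chebyshev's inequality. $\Box$

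Put $E(h)^2=\int|\varphi-\varphi_0|^2(1+h^2t^2)^{-2}dt$ and $a=\min(\alpha_*,1)$.

**Lemma A.2** *Let $g\in\mathcal U_s$, and suppose that $s=1$ or $\|\delta\|_1\le1/10$. For all positive $h_0,h_1,\dots$ we have, in the additive and multiplicative cases respectively,*
$$
\|\delta\|_1\le C\sum_{j\ge0}\big\{2^{j/2}E(h_j)+h_j^s2^{-j(s+\alpha)}\big\},\tag{A.3}
$$
$$
\|\delta\|_1\le C\sum_{j\ge0}\big\{E(h_j)+h_j^s2^{-aj}\big\}.\tag{A.4}
$$
*If $g$ is unimodal and $\|\delta\|_1>1/10$, then $S\ge c$ for large $n$.*

*Proof.* Take $K\in C_c^\infty(0,1)$ with $\int K=1$ and vanishing moments of orders $1,\dots,s-1$. For $s=1$ take $K\ge0$. We use the following notation.

| | additive case | multiplicative case |
|---|---|---|
| $K_hg(x)$ | $\int K(u)g(x+hu)du$ | $\int K(u)g(xe^{hu})du$ |
| $G_j$ | $\{2^j\le1+\lvert x\rvert<2^{j+1}\}$ | $\{j\le\big\lvert\log_2\lvert x\rvert\big\rvert<j+1\}$ |
| $\eta_j$ | $2^{-j}h_j$ | $h_j$ |
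| $m_j$ | $2^{-\alpha j}$ | $2^{-aj}$ |

We have $\|\delta\|_1=2\sum_j\int_{G_j}(f-g)_+$. Fix a small $c_2>0$. If $\eta_j>c_2$, the $j$-th integral is at most $\int_{G_j}f\le Cm_j\le C'\eta_j^sm_j$, and no term $E(h_j)$ is needed. Now let $\eta_j\le c_2$ and write $h=h_j$.

Let $s=1$. On the side of $x$ away from the mode, $g$ does not exceed $g(x)$. Thus $g\ge\min(K_hg,K_{-h}g)$ almost everywhere, and
$$
(f-g)_+\le\sum_\pm\big(|K_{\pm h}\delta|+|f-K_{\pm h}f|\big).
$$
By (A.1), $\int_{G_j}|f-K_{\pm h}f|\le C\eta_jm_j$.

Let $s\ge2$. The distribution functions of $g$ and $f$ differ by at most $1/20$. So the median of $g$ is bounded, and its interquartile range is bounded above and below. By (1.2) and (A.1),
$$
|\delta^{(r)}(x)|\le C(1+|x|)^{-r}\{|\delta(x)|+(1+|x|)^{-1-\hat\alpha}\},\qquad1\le r\le s .
$$
Taylor's formula, in $x$ or in $\log|x|$, gives
$$
\int_{G_j}|\delta-K_h\delta|\le C\eta_j^s\Big(m_j+\int_{G_{j-1}\cup G_j\cup G_{j+1}}|\delta|\Big),
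$$
with $G_{-1}$ empty. For small $c_2$ the last integrals contribute at most $\|\delta\|_1/2$ in total, and are absorbed on the left.

It remains to bound $\int_{G_j}|K_{\pm h}\delta|$. In the additive case the Cauchy–Schwarz inequality and Plancherel's theorem give $C2^{j/2}E(h)$. In the multiplicative case substitute $y=\log|x|$ on each half-line. The integral becomes the $L^1$ norm, on a set of bounded length, of $e^y\delta(\pm e^y)$ smoothed at bandwidth $h$ by $K(u)e^{-hu}$ or by the reflection of $K(u)e^{hu}$. The Fourier transforms of $e^y\delta(\pm e^y)$ are half the sum and half the difference of the two components of $\varphi-\varphi_0$. The same argument gives $CE(h)$. This proves (A.3) and (A.4).

For the last assertion use the case $s=1$, with $\eta_j$ a small constant for $j\le J$ and $\eta_j=1$ for $j>J$, where $J$ is a large constant. This gives $E(h)\ge c$ for a fixed $h$. Finally $E(h)^2\le CS$ once $\kappa\le h$. $\Box$

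We shall also use an elementary bound. If $h_0\ge\kappa$, $h_{j+1}/h_j\ge q>1$ and $0<u<1$, then summing two geometric series gives
$$
\sum_j\frac{h_j^u}{(1+h_j^2t^2)^2}\le\frac{C_{q,u}|t|^{-u}}{1+\kappa^2t^2}.\tag{A.5}
$$

### A.2 Proof of Theorem 2.1 (i)

The null law of $D$ does not depend on $(\mu,\sigma)$. The estimators are $\sqrt n$-consistent, so $S=O_P(1/n)$ under $H_2$. By Lemma A.1 the sequence $(D-\|w\|_1)/v_n$ is tight, which gives $C_\xi$.

For the power, Lemmas A.1 and A.2 allow us to assume $\|\delta\|_1\le1/10$. For bandwidths as in (A.5) we have $\sum_j(h_j^\beta+h_j^\gamma)E(h_j)^2\le CS$. So (A.3) and the Cauchy–Schwarz inequality give
$$
\|\delta\|_1\le C(A_nS)^{1/2}+CB_n,\qquad A_n=\sum_j\frac{2^j}{h_j^\beta+h_j^\gamma},\quad B_n=\sum_jh_j^s2^{-j(s+\alpha)}.
$$
It suffices to choose the $h_j$ so that
$$
B_n\le C\rho_n,\qquad A_nv_n\le Cn\rho_n^2.\tag{A.6}
$$
Indeed, if $\varepsilon_n/\rho_n\to\infty$, then (A.6) gives $NS/v_n\ge c(\varepsilon_n/\rho_n)^2$ uniformly over $\mathcal A(\varepsilon_n)$.

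Let $\lambda$ be the midpoint of $1/\gamma$ and $1+\alpha/s$. Let $\lambda'$ be the midpoint of $1/\beta$ and $1+\alpha/s$. Always $1/\beta<\lambda'<1+\alpha/s$, while $1/\gamma-(1+\alpha/s)=(s-\alpha)/(2s)$.

If $\alpha>s=1$, take $h_j=\kappa2^{\lambda j}$. Since $1/\gamma<\lambda<1+\alpha$, we get $A_n\le C\kappa^{-\gamma}$ and $B_n\le C\kappa$. Here $\gamma<1/2$ and $v_n\asymp\kappa^{\gamma-1/2}$, so (A.6) holds.

If $\alpha\le s$, take $h_j=2^{\lambda(j-J)}$ for $j\le J$ and $h_j=2^{\lambda'(j-J)}$ for $j>J$. The indices $j>J$ contribute $O(2^J)$ to $A_n$ and $O(2^{-J(s+\alpha)})$ to $B_n$. For $j\le J$ the respective terms are at most
$$
2^J\,2^{(1-\gamma\lambda)(j-J)}\qquad\text{and}\qquad2^{-J(s+\alpha)}\,2^{(s\lambda-s-\alpha)(j-J)} .
$$

- For $\alpha<s$ both coefficients of $j-J$ are positive, and $v_n$ is bounded because $\gamma>1/2$. The choice $2^J\asymp n^{1/(2s+2\alpha+1)}$ gives (A.6).
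- For $\alpha=s=1$ both coefficients vanish. Then $A_n\le CJ2^J$, $B_n\le CJ4^{-J}$ and $v_n^2\asymp\log n$. The choice $2^J\asymp n^{1/5}(\log n)^{1/10}$ gives (A.6).

In both cases $\lambda\le2$, so $h_0\ge4^{-J}\ge1/n=\kappa$ for large $n$. $\Box$

### A.3 Proof of Theorem 2.3 (i) and (ii)

For (i), by $\sqrt n$-consistency it suffices to treat deterministic sequences of estimates within $O(n^{-1/2})$ of the true parameter. Then (A.1) gives $|\delta(x)|\le Cn^{-1/2}(1+|x|)^{-1-\alpha_*/2}$. Using Plancherel's theorem in $\log|x|$ for the range $|t|>1$, we obtain
$$
S\le C\Big(\|\delta\|_1^2+\int|x|\delta(x)^2dx\Big)=O(1/n).
$$
Since $v_n\asymp\kappa^{-1/4}\to\infty$, Lemma A.1 gives $M_n-2\|w\|_1=Z_2+o_P(v_n)$.

Put $p_\pm(u)=e^ug(\pm e^u)$. These functions are uniformly bounded. They converge in $L^2$ to $p/2$, where $p$ has Fourier transform $\Psi(\cdot;\alpha)$. We have $k(y,y')=2\cdot\mathbf 1_{\{yy'>0\}}\hat w(\log|y/y'|)$, where $\hat w$ is the Fourier transform of $w$. By scaling, $\hat w^2/(2\pi\|w\|_2^2)$ is an approximate identity. Therefore
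$$
Q\sim8\pi\|w\|_2^2\sum_\pm\|p_\pm\|_2^2\sim2\|w\|_2^2\|\Psi(\cdot;\alpha)\|_2^2 .
$$

The positive operator on $L^2(g)$ with kernel $k$ has bounded norm. Indeed, its quadratic form at $\psi$ is $\int|\mathrm E\psi(Y)\chi(Y)|^2w$. This is at most $C\mathrm E\psi^2$, by the Cauchy–Schwarz inequality on $|t|\le1$ and by Plancherel's theorem on $|t|>1$. The operator $H$ is its compression to the functions of mean zero. Hence $H$ has bounded norm and $\mathrm EH^2=Q+O(1)$.

Put $G(y,y')=\mathrm EH(Y,y)H(Y,y')$. Theorem 1 of Hall (1984), for degenerate symmetric kernels depending on $N$, states that $Z_2/(2\mathrm EH^2)^{1/2}\stackrel{D}{\longrightarrow}N(0,1)$ if
$$
(\mathrm EG^2+N^{-1}\mathrm EH^4)/(\mathrm EH^2)^2\to0 .
$$
The dependence of $g$ on $n$ can be moved into the kernel by the quantile transformation. Here $\mathrm EG^2\le C\mathrm EH^2$, $|H|\le C\kappa^{-3/4}$ and $\mathrm EH^2\asymp\kappa^{-1/2}$. The ratio is therefore $O(\kappa^{1/2}+(n\kappa)^{-1})\to0$. Continuity of $\|\Psi(\cdot;\alpha)\|_2$ in $\alpha$ completes (i).

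For (ii) we may again assume $\|\delta\|_1\le1/10$. Take $h_j=\kappa2^{aj/(2s)}$ in (A.4), and use (A.5) with $u=1/4$. This gives
$$
\|\delta\|_1\le C(\kappa^{-1/4}S)^{1/2}+C\kappa^s .
$$
Since $\kappa^s=\rho_n^*$, for $\varepsilon_n/\rho_n^*\to\infty$ we get $NS/v_n\ge cn\varepsilon_n^2\kappa^{1/2}=c(\varepsilon_n/\rho_n^*)^2$. Lemma A.1 completes the proof. $\Box$

## B. Proofs of Section 3

### B.1 Proof of Lemma 3.1

For a function $q$ on $\{\pm1\}^r$ put
$$
\mathcal N_K(q)=\frac1r\sum_{i=1}^rP\{|q(x)|<K|q(x)-q(x^{(i)})|\},
$$
where $x$ is uniform and $x^{(i)}$ has its $i$-th sign reversed.

*Step 1.* Suppose that, for each $i$, the increment of $q$ from $x_i=-1$ to $x_i=1$ has constant sign and modulus in $[d_i,3d_i]$. We claim that
$$
\mathcal N_K(q)\le14Kr^{-1/2}.\tag{B.1}
$$
Reorient and reorder the coordinates so that $q$ is increasing and $d_1\ge d_2\ge\cdots$. An index with $d_i=0$ contributes nothing. Otherwise fix $x_{i+1},\dots,x_r$. In the remaining cube, a chain in the set $\{|q|<3Kd_i\}$ has at most $6K+1$ elements.

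By Erdős (1945), a subset of $\{\pm1\}^i$ whose chains have at most $l$ elements has at most $l\binom i{\lfloor i/2\rfloor}$ points. So the $i$-th probability is at most $7Ki^{-1/2}$, and (B.1) follows.

*Step 2.* Let $q$ be multilinear of degree at most two on $\{\pm1\}^m$. Write $B_i=\partial_iq$ and $H_{ij}=\partial_i\partial_jq$. Choose a uniform point $x$ and a uniform set $E$ of $r$ coordinates. Call the subcube through $x$ along $E$ *good* if it contains a point $x^*$ with $|B_i(x^*)|\ge4r|H_{ij}|$ for all distinct $i,j\in E$.

Each $B_i$ is affine in $m-1$ variables, so (B.1) applies to it with $K=2r$. Trying $x^*=x$, we see that the subcube is good except with probability $Cr^3m^{-1/2}$. On a good subcube $|B_i-B_i(x^*)|\le|B_i(x^*)|/2$ for $i\in E$, so (B.1) applies to the restriction of $q$. With $r=\lceil m^{1/7}\rceil$ we obtain
$$
\mathcal N_K(q)\le Cr^3m^{-1/2}+14Kr^{-1/2}\le CKm^{-1/14}.\tag{B.2}
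$$

*Step 3.* Obtain $\tilde\tau$ from $\tau$ by drawing the signs in $F$ afresh. Each sign is then reversed independently with probability $1/m$.

The same pair can be generated as follows. Assign the indices independently and uniformly to $m$ blocks. Multiply a uniform sign vector by $x_l$ on block $l$, and then reverse one uniformly chosen $x_l$. As a function of $x$, $p$ is multilinear of degree at most two. By (B.2),
$$
P\{|p(\tau)|<2K|p(\tau)-p(\tilde\tau)|\}\le CK\vartheta^{1/14}.
$$
Given $(F,\tau)$, the difference $Z=p(\tilde\tau)-p(\tau)$ has degree at most two, and $\mathrm EZ^2\ge V^2$. The inequality $\mathrm EZ^4\le81(\mathrm EZ^2)^2$ of Bonami (1970) and the Paley–Zygmund inequality give $P\{|Z|\ge V/2\mid F,\tau\}\ge1/144$. Hence $P\{|p(\tau)|<KV\}$ is at most $144$ times the last displayed probability. $\Box$

### B.2 Proof of Proposition 3.1

*Step 1. Construction.* Carry out the following independently for each $i$, and independently of $\omega$.

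With probability $q_z$ give $i$ the label $z\in\mathcal Z\cup\{z_0\}$ and two candidates $X_i^\pm=z+U_i^\pm$, where $U_i^\pm$ are independent and uniform on $[0,1)^d$. Otherwise leave $i$ unlabelled, and draw $X_i^+=X_i^-$ from the normalized remainder $f-\sum q_z\mathbf 1_{Q_z}$. Let $\tau_i$ be a uniform sign and put $X_i=X_i^{\tau_i}$. Then $X_i$ has density $f$.

Declare $i$ *free* with probability $\vartheta$. A free index with label $z\in\mathcal Z$ becomes a *follower* with probability $r_z=p_z/(\vartheta q_z)$. For a follower let $\Gamma(i)$ be the cell of $X_i^+$. Draw a sign $y_i$ with conditional mean $b_{\Gamma(i)}(X_i^+)$, and put $\tau_i'=y_i\omega_{\Gamma(i)}$. For all other indices put $\tau_i'=\tau_i$. Define $X_i'=X_i^{\tau_i'}$.

An index is a follower with label $z$ with probability $p_z$. Given this and $\omega$, the density of $X_i'$ on a cell $\Gamma\subset Q_z$ is $(1+\omega_\Gamma b_\Gamma)/2+1/2$, because $\int b=0$. So $X'$ is i.i.d. $g_\omega$ given $\omega$. The quantities $c,\ell,k$ are determined by the unlabelled indices and their values.

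Let $\mathcal G$ be generated by the labels, the candidates, the free set $F$ and $(\tau_i)_{i\notin F}$. Then
$$
T(X)=A+\sum_{i\in F}a_i\tau_i+\sum_{i<j\in F}H_{ij}\tau_i\tau_j\tag{B.3}
$$
with $\mathcal G$-measurable coefficients, and $T(X')$ is the same polynomial in $\tau'$. Here
$$
H_{ij}=\frac14\,\mathbf 1_{\{i,j\in I\}}\sum_{u,u'=\pm1}uu'\,k(X_i^u-X_j^{u'}).
$$
Put $V^2=\sum a_i^2+\sum H_{ij}^2$. Let $\Delta=\sum y_iy_jH_{ij}$, summed over the pairs of followers which share a cell.

*Step 2. The drift is small.* We show that
$$
P\{|\Delta|>V\}\le4\Lambda/\vartheta.\tag{B.4}
$$
Let $B$ consist of the followers and the free indices with label $z_0$. Each index is in $B$ with probability $\pi_0=\vartheta q_{z_0}+\sum p_z$.

Condition on the unlabelled indices and their values, on $B$, and on $(U_i^\pm)_{i\in B}$. The labels in $B$ are then i.i.d., and equal $z\in\mathcal Z$ with probability $p_z/\pi_0$. Define $H^0_{ij}$ like $H_{ij}$, with $U^\pm$ in place of $X^\pm$, and put $W^2=\sum_{i<j\in B}(H_{ij}^0)^2$. These quantities are fixed by the conditioning.

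If $i$ and $j$ have the same label, then $H_{ij}=H_{ij}^0$. This is the only use of translation invariance. If $W=0$ then $\Delta=0$, so suppose $W>0$.

The pairs containing a follower contribute to $W^2$ an expected fraction of at most $2\sum p_z/\pi_0$. All other pairs in $B$ occur in $V^2$. Hence $V^2\ge W^2/2$ except with probability $4\sum p_z/\pi_0$.

Put $\lambda_{ij}=\sum_zp_z^2\,\mathbf 1\{z+U_i^+\text{ and }z+U_j^+\text{ share a cell}\}$. The conditional mean of $|\Delta|$ is at most
$$
\pi_0^{-2}\sum_{i<j\in B}\lambda_{ij}|H_{ij}^0|\le\pi_0^{-2}W\Big(\sum_{i<j\in B}\lambda_{ij}^2\Big)^{1/2}.
$$
Unconditionally,
$$
\mathrm E\sum_{i<j\in B}\lambda_{ij}^2\le\frac{n^2\pi_0^2}2\sum_{z,z'}p_z^2p_{z'}^2\min(h_z,h_{z'})^d .
$$
By Markov's and Jensen's inequalities,
$$
P\{|\Delta|>W/\sqrt2\}\le\frac n{\pi_0}\Big\{\sum_{z,z'}p_z^2p_{z'}^2\min(h_z,h_{z'})^d\Big\}^{1/2}.
$$
Since $\pi_0\ge\vartheta q_{z_0}$, (B.4) follows.

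*Step 3. Proof of (3.2).* Let $\mathcal G'$ be generated by $\mathcal G$, the set of followers and the $y_i$. Given $\mathcal G'$, the variable $T(X')-A-\Delta$ is a multilinear polynomial of degree at most two without constant term. Its variables are the independent signs $\omega_\Gamma$ and the $\tau_i$ of the free non-followers. Multiplying its linear part by one more independent sign makes it homogeneous and does not change its law.

Veraar (2008, Proposition 3.2) proved that $P\{\sum_{i<j}c_{ij}x_ix_j\ge0\}>3/100$ for independent uniform signs $x_i$ and all real $c_{ij}$. Consequently
$$
P\{T(X')\le0\}\ge0.03\,P\{A+\Delta\le0\}.
$$
Take $K=\vartheta^{-1/42}$. Apply Lemma 3.1 given the labels and candidates, and Chebyshev's inequality given $\mathcal G$. Except with probability $C\vartheta^{1/21}$, we have $|T(X)|\ge(K+1)V$ and $|T(X)-A|\le KV$. On this event $T(X)\le0$ implies $A\le-V$. Together with (B.4) this proves (3.2).

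*Step 4. Proof of (3.3).* Put $\zeta=4\Lambda'/\vartheta$. We may assume $\zeta\le1$. Let $N_\Gamma$ be the number of free labelled indices with $X_i^+\in\Gamma$. For $\Gamma\subset Q_z$ it is binomial with mean $n\vartheta q_zh_z^d$. The exponential Markov inequality gives $P\{N_\Gamma>2\mathrm EN_\Gamma+3\log n\}\le n^{-3}$. So, on an event in $\mathcal G$ of probability at least $1-1/n$,
$$
r_z(1+r_zN_\Gamma)\le\zeta\quad\text{for all }z\in\mathcal Z\text{ and }\Gamma\subset Q_z.\tag{B.5}
$$

Let $\Sigma$ be the sum of the terms of (B.3) which contain a follower. Let $\Sigma'+\Delta$ be the corresponding sum in $T(X')$. Then $T(X')-T(X)=\Delta+\Sigma'-\Sigma$.

Group the followers by cell, and let every other free index form its own group. Let $n_i$ be the size of the group of $i$. Orthogonality, and the Cauchy–Schwarz inequality within groups, give
$$
\mathrm E[\Sigma'^2\mid\mathcal G']\le\sum_{i\text{ follower}}n_ia_i^2+\sum n_in_jH_{ij}^2,
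$$
where the last sum runs over the pairs from different groups which contain a follower.

On the event (B.5) we have $\mathrm E[n_i\mathbf 1_{\{i\text{ follower}\}}\mid\mathcal G]\le\zeta$. Different cells are conditionally independent. Therefore $\mathrm E[\Sigma'^2\mid\mathcal G]\le(2\zeta+\zeta^2)V^2$. Since each index is a follower with conditional probability at most $\zeta$, also $\mathrm E[\Sigma^2\mid\mathcal G]\le2\zeta V^2$. Thus
$$
P\{|\Sigma'-\Sigma|>V\}\le10\zeta+1/n .
$$
Combine this with (B.4) and with Lemma 3.1 for $K=3$. Outside an event whose probability is bounded as in (3.3), we have $|T(X')-T(X)|\le2V$ and $|T(X)|\ge3V$. Then $T(X)$ and $T(X')$ have the same sign. $\Box$

## References

Balakrishnan, S. and Wasserman, L. (2019). Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. *Ann. Statist.* **47**. arXiv:1706.10003.

Balasubramanian, K., Li, T. and Yuan, M. (2021). On the optimality of kernel-embedding based goodness-of-fit tests. *J. Mach. Learn. Res.* **22**.

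Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* **20**.

Diakonikolas, I., Kane, D. M., Liu, S. and Pittas, T. (2025). PTF testing lower bounds for non-Gaussian component analysis. *Proc. FOCS*.

Diakonikolas, I., Kane, D. M. and Nikishkin, V. (2015). Testing identity of structured distributions. *Proc. SODA*.

Diakonikolas, I., Raghavendra, P., Servedio, R. A. and Tan, L.-Y. (2014). Average sensitivity and noise sensitivity of polynomial threshold functions. *SIAM J. Comput.* **43**.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* **51**.

Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B. and Smola, A. (2012). A kernel two-sample test. *J. Mach. Learn. Res.* **13**.

Gürtler, N. and Henze, N. (2000). Goodness-of-fit tests for the Cauchy distribution based on the empirical characteristic function. *Ann. Inst. Statist. Math.* **52**.

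Hagrass, O., Sriperumbudur, B. K. and Li, B. (2024). Spectral regularized kernel goodness-of-fit tests. *J. Mach. Learn. Res.* **25**. arXiv:2308.04561.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* **14**.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Johannes, J. and Neubert, B. (2025). Goodness-of-fit testing from observations with multiplicative measurement error. arXiv:2512.01838.

Kane, D. M. (2014). The correct exponent for the Gotsman–Linial conjecture. *Comput. Complexity* **23**.

Li, T. and Yuan, M. (2019). On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. arXiv:1909.03302.

Matsui, M. and Takemura, A. (2008). Goodness-of-fit tests for symmetric stable distributions – empirical characteristic function approach. *TEST* **17**. arXiv:math/0602346.

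McCulloch, J. H. (1986). Simple consistent estimators of stable distribution parameters. *Comm. Statist. Simulation Comput.* **15**.

Meintanis, S. G. (2009). A unified approach of testing for discrete and continuous Pareto laws. *Statist. Papers* **50**.

Peres, Y. (2004). Noise stability of weighted majority. arXiv:math/0412377.

Press, S. J. (1972). Estimation in univariate and multivariate stable distributions. *J. Amer. Statist. Assoc.* **67**.

Schrab, A., Kim, I., Albert, M., Laurent, B., Guedj, B. and Gretton, A. (2023). MMD aggregated two-sample test. *J. Mach. Learn. Res.* **24**.

Veraar, M. (2008). A note on optimal probability lower bounds for centered random variables. *Colloq. Math.* **113**. arXiv:0803.0727.

Zolotarev, V. M. (1986). *One-Dimensional Stable Distributions*. American Mathematical Society.
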